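\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}

\begin{document}

\title{Small-Cell Competition with Unlicensed Access: The Utilities That Guarantee a Unique Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless service providers divide licensed spectrum between macro- and small-cells and then set prices, while fixed users can also turn to free WiFi. Chen, Berry, Honig and Subramanian showed that this game has a unique sub-game perfect equilibrium, with only mobile users in the macro-cells, if the utility is $\alpha$-fair and all providers have the same technology. We determine how far this result extends when users share an arbitrary smooth concave utility $u$ and capacities are chosen in pure strategies. In the original model, the equilibrium is unique for all parameter values if and only if $ru'(r)$ is strictly concave. Given this condition, the three known equilibrium types are the only ones if and only if relative risk aversion is nonincreasing. We then allow many hot spots, with efficient rationing, and provider-specific convex technologies in which small-cells are more efficient than macro-cells. Strict concavity of $ru'(r)$ still gives existence and separation of the user classes, and we find the exact further condition for uniqueness in all such networks. It holds whenever $ru'''(r)/u''(r)\le 1/2+\sqrt2$ for all $r$. This constant is best possible, whereas without unlicensed spectrum it is $2$. In particular, unlicensed access can itself create multiple equilibria.
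\end{abstract}

\section{Introduction}
A cellular service provider (SP) can use its licensed bandwidth in macro-cells, which reach every user, or in small-cells, which deliver more rate but reach only fixed users. The fixed users can also connect to WiFi in unlicensed spectrum at no charge. A regulator who wants to predict the effect of an unlicensed allocation therefore needs to know whether competition among SPs has a well-defined outcome.

Chen, Berry, Honig and Subramanian \cite{CBHS16} model this as a game in which SPs first split their bandwidth and then announce prices. Their main result \cite[Theorem 6]{CBHS16} says that the sub-game perfect equilibrium (SPE) exists and is unique. In it, macro-cells carry only mobile users, small-cell users get the higher rate, and every SP operates macro-cells. The theorem assumes that all SPs have the same spectral efficiencies and that the utility is $u(r)=r^{1-\alpha}/(1-\alpha)$ with $0<\alpha<1$. For this utility the WiFi rate is a constant fraction of the small-cell rate, so the unlicensed band acts as a fixed amount of rival capacity. For other utilities it changes the shape of the demand curve.

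Here we replace the $\alpha$-fair assumption by necessary and sufficient conditions, and we also drop the common technology. We keep the assumptions that users have a common utility and that small-cells are more efficient than macro-cells. Our results are as follows.

1. \emph{Prices and market structure:} Suppose the revenue per user $ru'(r)$ is strictly concave. Then every pricing sub-game has a unique equilibrium, even among mixed strategies. An SPE exists, and every SPE separates the mobile from the fixed users. This holds for any number of hot spots, under efficient rationing, and for SP-specific convex technologies.

2. \emph{The original model:} In the model of \cite{CBHS16}, the SPE is unique for all parameter values if and only if $ru'(r)$ is strictly concave. Given this, the list of equilibrium types in \cite{CBHS16} is complete if and only if $-ru''(r)/u'(r)$ is nonincreasing.

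3. \emph{Heterogeneous SPs:} We characterize the utilities for which all of our more general networks have a unique SPE. Together with strict concavity of $ru'(r)$, the bound $ru'''/u''\le\frac12+\sqrt2$ suffices, and no larger constant does. Without unlicensed spectrum the exact constant is $2$.

The closest work besides \cite{CBHS16} has no unlicensed band. In \cite{CBHS15,CBHS20} the same authors obtain a unique equilibrium for a class of utilities with $ru'(r)$ increasing and concave, and they find equilibria in which some SPs run only small-cells. Our concavity condition comes from there. What we add is that it survives unlicensed access and that it is necessary. Spectrum restrictions and investment are studied in \cite{CBHS17}, for $\alpha$-fair utilities and at most two SPs. Competition with unlicensed spectrum in congestion models without two tiers is treated in \cite{Nguyen,WangBerry}.

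The reduction of capacity and price competition to Cournot competition goes back to Kreps and Scheinkman \cite{KS}, and Madden \cite{Madden} showed that elastic demand leads to market-clearing prices in a single market. For Cournot competition in several markets see \cite{Abol,ZhangGhanem}. Harks \cite{Harks} characterizes universal uniqueness in atomic splittable congestion games through a curvature inequality, which makes the game monotone in the sense of Rosen \cite{Rosen}. Hajiaghayi and Mahdavi \cite{HM} give the Cournot form of that inequality, whose cutoff tends to $2$ as the number of firms grows. Thus the role of curvature $2$ for a given inverse demand is not new. Our contribution in item 3 is to compute the curvature that unlicensed access induces, and to turn it into an exact condition on $u$ for the two-stage game.

Section \ref{S:model} describes the model. Section \ref{S:price} solves the pricing stage, and Section \ref{S:band} establishes existence and separation. Uniqueness is characterized in Section \ref{S:base} for the original model and in Section \ref{S:gen} for general networks. Section \ref{S:concl} concludes. The proofs are in the appendices.

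\section{System Model}\label{S:model}
\subsection{Network Model}
There are $N\ge1$ SPs and $H\ge1$ hot spots. Users are non-atomic. Class $0$ consists of the mobile users and class $k\ge1$ of the fixed users at hot spot $k$. Class $k$ has mass $N_k>0$. Cells of type $0$ are macro-cells and can serve anyone. Cells of type $k\ge1$ are small-cells and can serve only class $k$. Hot spot $k$ also has a free unlicensed capacity $C_k\ge0$, shared equally by the class-$k$ users who choose it. We set $C_0=0$.

SP $i$ chooses capacities $x_i=(x_{i0},\dots,x_{iH})$ from a nonempty compact convex set $X_i\subset\mathbb R_+^{H+1}$. Write $Q_k=\sum_ix_{ik}$. Small-cells are more efficient in the sense that, for some $\lambda>1$,
\begin{equation}\label{conv}
y+\epsilon(\lambda\mathbf e_k-\mathbf e_0)\in X_i
\end{equation}
whenever $y\in X_i$, $k\ge1$ and $0<\epsilon\le y_0$. Here $\mathbf e_k$ is a unit vector. We call this move a \emph{conversion}. The model covers SP-specific spectral efficiencies, reuse of a small-cell band at hot spots that do not interfere, and bands reserved for small-cells.

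A \emph{baseline network} has $H=1$ and
\[
X_i=\{y\ge0:\ y_0+y_1/\lambda\le B_i\},\qquad B_i>0.
\]
These are the networks of \cite{CBHS16}, with $\lambda=\lambda_S$, $C_1=C_U$ and the macro-cell spectral efficiency normalized to one.

\subsection{User Optimization}
Throughout, the common utility $u$ is continuous on $[0,\infty)$ and $C^3$ on $(0,\infty)$, with
\[
u(0)=0,\qquad u'>0>u'',\qquad u'(\infty)=0.
\]
The limit $u'(0)$ may be finite or infinite. At a price $p\in(0,u'(0))$ per unit rate, a user requests the rate $r$ with $u'(r)=p$. Other prices earn nothing and are omitted, so posting a price is the same as offering a rate $r>0$. The user pays $g(r)$ and keeps $w(r)$, where
\[
g(r)=ru'(r),\qquad w(r)=u(r)-g(r).
\]
We also use the relative risk aversion $a$, the relative prudence $\pi$, and the intercept $\ell$ of the tangent to $g$:
\[
a=-\frac{ru''}{u'},\quad \pi=-\frac{ru'''}{u''},\quad \ell=g-rg'=ag.
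\]
Put $g(0)=w(0)=\ell(0)=0$. Since $0\le g\le u$, the function $g$ is continuous at $0$. Our basic condition is
\begin{equation}\tag{C}
g\ \text{is strictly concave.}
\end{equation}
As $g>0$ on $(0,\infty)$, (C) implies that $g'>0$, $a<1$, $\pi\le2$, $g'(0)=u'(0)$, and that $\ell$ is increasing.

\subsection{User Association}
The payoff $w(r)=\max_y\{u(y)-u'(r)y\}$ increases from $0$ to $u(\infty)$. Hence $\rho=u^{-1}\circ w$ is an increasing bijection of $(0,\infty)$, and $\rho(r)<r$ is the free rate that is as good as buying rate $r$. The mass of class $k$ that wants licensed service at rate $r$ is then
\[
K_k(r)=\big(N_k-C_k/\rho(r)\big)^+,\qquad K_k(0)=K_k(0+).
\]

A service with capacity $x_{ik}$ and rate $r_{ik}$ has $x_{ik}/r_{ik}$ \emph{seats}. An assignment of users to seats is an \emph{association equilibrium} if there are reservation rates $t_k\ge t_0\ge0$ such that:

(A1) The licensed mass of class $k$ is at most $K_k(t_k)$, with equality if $t_k>0$.

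(A2) A service of type $k$ is full if its rate is above $t_k$, and empty if its rate is below $t_k$.

(A3) Class $k$ occupies macro-cell seats only if $t_k=t_0$.

\noindent This is efficient rationing: contested seats go to the users with the worst alternative. In baseline networks we use the rule of \cite{CBHS16}, under which the cheapest seats are filled first and mobile users have priority. Appendix \ref{A:price} shows that this rule satisfies (A1)--(A3) and that association equilibria always exist. In other networks we fix any selection of them.

\subsection{Service Provider Optimization}
The SPs simultaneously choose capacities, observe them, and then simultaneously choose prices. Each maximizes its revenue. An SPE is in pure strategies, and we identify two SPEs that differ only in the prices of services with zero capacity. An SPE has \emph{separate service} if no fixed user is served by a macro-cell on its path.

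\section{Price Equilibrium}\label{S:price}
Let $d_k(r)=rK_k(r)$ be the demand of class $k$ for licensed rate, and define
\[
R_k(Q)=\max\{r\ge0: d_k(r)\le Q\},\quad P_k=u'\circ R_k .
\]
Thus $P_k$ is the inverse demand of class $k$ in isolation. Given the capacities, let $r_0^*$ be the unique solution of
\begin{equation}\label{clear}
N_0r+\sum_{k\ge1}\big(d_k(r)-Q_k\big)^+=Q_0,
\end{equation}
and put $r_k^*=\max\{r_0^*,R_k(Q_k)\}$ for $k\ge1$. These are the \emph{clearing rates}.

\begin{theorem}[Price Equilibrium]\label{T:price}
Assume (C). In every network and for all capacities, the pricing sub-game has a unique equilibrium, even among mixed strategies. In it, each service of type $k$ with positive capacity charges $u'(r_k^*)$ and is full. These prices also maximize the joint revenue of the SPs.
\end{theorem}

The reason is that each SP can secure its clearing revenue whatever its rivals charge, and these secured amounts add up to the largest joint revenue. The first-stage payoff is therefore
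\[
S_i(x)=\sum_kx_{ik}u'(r_k^*),
\]
with the convention $0\cdot\infty=0$, which we use throughout.

\section{Bandwidth Allocation with Unlicensed Access}\label{S:band}
The effect of the unlicensed band on the curvature of demand is governed by one function of the utility,
\begin{equation}\label{beta}
\beta(r)=\big(2-a(\rho(r))\big)\frac{\ell(r)}{g(\rho(r))}.
\end{equation}

\begin{lemma}[Demand with Unlicensed Access]\label{L:curv}
Let $Q>0$, $r=R_k(Q)$ and $\tau=rK_k'(r)/K_k(r)\ge0$. Then
\begin{align}
-\frac{QP_k'(Q)}{P_k(Q)}&=\frac{a(r)}{1+\tau},\label{elas}\\
\eta_k:=-\frac{QP_k''(Q)}{P_k'(Q)}&=\frac{\pi(r)+(3-\beta(r))\tau}{(1+\tau)^2}.\label{eta}
\end{align}
Under (C), $\eta_k\le2$, and $T_k(Q)=QP_k(Q)$ is strictly concave with $T_k'>0$ and $T_k(0+)=0$.
\end{lemma}

Note that $\tau=0$ exactly when $C_k=0$. Although each $T_k$ is concave, $S_i$ need not be concave in $x_i$, because it has kinks where fixed users start to overflow into macro-cells. The next theorem shows that the kinks do no harm.

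\begin{theorem}[Existence and Separation]\label{T:exist}
Assume (C). Every network has an SPE. Every SPE has separate service, and each small-cell user gets a higher rate than each macro-cell user. The SPE capacities are exactly the Nash equilibria of the Cournot game with strategy sets $X_i$ and payoffs
\[
\hat S_i(x)=\sum_kx_{ik}P_k(Q_k).
\]
\end{theorem}

\section{Competition with a Common Technology}\label{S:base}
The three equilibrium types in \cite{CBHS16} are called Macro-Small, Macro-Preferred and Macro-only (MSNE, MPNE and MNE). Together they are the equilibria in which every SP has $x_{i0}>0$.

\begin{theorem}[Baseline Networks]\label{T:base}
The following hold.\\
1) Every baseline network has exactly one SPE if and only if (C) holds.\\
2) Assume (C). The SPE of every baseline network is an MSNE, an MPNE or an MNE if and only if $a$ is nonincreasing.\\
3) If $g$ is nondecreasing but not concave, then for every $N\ge1$ there is a baseline network with $N$ SPs and $C_1>0$ that has no SPE with separate service.
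\end{theorem}

Hence the full conclusion of \cite[Theorem 6]{CBHS16} holds in all baseline networks exactly when $g$ is strictly concave and $a$ is nonincreasing. Every positive combination of $\alpha$-fair utilities with exponents in $(0,1)$ qualifies, since $\log u'$ is then convex in $\log r$. For $u(r)=\log(1+r)$, condition (C) holds but $a$ increases. The SPE is then unique, but an SP may abandon its macro-cells.

The necessity in part 1) is proved with one SP and $C_1=0$. Part 3) shows that concavity also matters when there are several SPs and unlicensed spectrum is present.

\section{Competition Among Heterogeneous SPs}\label{S:gen}
Once technologies differ, (C) alone does not give uniqueness.

\begin{proposition}[Two Technologies]\label{P:two}
There are a utility satisfying (C) and a network with $N=2$, $H=1$ and $X_i=\{y\ge0:y_0+y_1/\lambda_i\le B_i\}$, $\lambda_i>1$, that has at least three SPEs.
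\end{proposition}

The missing requirement is that, for all $r>0$,
\begin{equation}\tag{U}
\pi(r)\ge-2\quad\text{and}\quad\beta(r)\le7+\sqrt{8\,(2+\pi(r))}.
\end{equation}

\begin{theorem}[General Networks]\label{T:gen}
Every network has exactly one SPE if and only if (C) and (U) hold. Every network without unlicensed spectrum has exactly one SPE if and only if (C) holds and $\pi\ge-2$ everywhere.
\end{theorem}

Condition (U) involves the utility at both $r$ and $\rho(r)$. The best bound on $\pi$ alone that implies it is the following.

\begin{corollary}[Sharp Prudence Bound]\label{C:sharp}
Let $m^*=\frac12+\sqrt2$. If (C) holds and $\pi\ge-m^*$ everywhere, then every network has exactly one SPE. For $m^*<m\le2$, the utility with
\[
u'(r)=(1+r^{m+1})^{-1/(m+1)}
\]
satisfies (C) and $\pi>-m$. For it, every network without unlicensed spectrum has exactly one SPE, but some network with unlicensed spectrum has at least three.
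\end{corollary}

In particular, (C) and $u'''\ge0$ suffice. This covers the $\alpha$-fair utilities with $0<\alpha<1$, the utility $\log(1+r)$, and all their positive combinations.

\section{Conclusion}\label{S:concl}
We have identified the utilities for which the equilibrium theorem of \cite{CBHS16} holds. Strictly concave revenue per user gives market-clearing prices, existence and separate service, and with a common technology it is exactly what guarantees uniqueness. With general technologies a curvature bound is also needed, and unlicensed access makes that bound strictly tighter.

These conditions concern all parameter values at once, so a particular network may have a unique SPE even when they fail. We have not treated users with different utilities, randomized capacity choices, or other ways of rationing macro-cell seats among hot spots.

\begin{thebibliography}{99}
\bibitem{CBHS16} C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, ``The impact of unlicensed access on small-cell resource allocation,'' \emph{IEEE INFOCOM}, 2016. arXiv:1601.05839.
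\bibitem{CBHS15} C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, ``Bandwidth optimization in HetNets with competing service providers,'' \emph{IEEE INFOCOM Workshops}, 2015.
\bibitem{CBHS20} C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, ``Pricing, bandwidth allocation, and service competition in heterogeneous wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol. 28, 2020.
\bibitem{CBHS17} C. Chen, R. A. Berry, M. L. Honig, and V. G. Subramanian, ``Competitive resource allocation in HetNets: the impact of small-cell spectrum constraints and investment costs,'' arXiv:1704.05190, 2017.
\bibitem{Nguyen} T. Nguyen, H. Zhou, R. A. Berry, M. L. Honig, and R. Vohra, ``The cost of free spectrum,'' arXiv:1507.07888, 2015.
\bibitem{WangBerry} X. Wang and R. Berry, ``The impact of bundling licensed and unlicensed wireless service,'' arXiv:1801.01989, 2018.
\bibitem{KS} D. Kreps and J. Scheinkman, ``Quantity precommitment and Bertrand competition yield Cournot outcomes,'' \emph{Bell J. Econ.}, vol. 14, 1983.
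\bibitem{Madden} P. Madden, ``Elastic demand, sunk costs and the Kreps--Scheinkman extension of the Cournot model,'' \emph{Econ. Theory}, vol. 12, 1998.
\bibitem{Abol} M. Abolhassani, M. Bateni, M. Hajiaghayi, H. Mahini, and A. Sawant, ``Network Cournot competition,'' arXiv:1405.1794, 2014.
\bibitem{ZhangGhanem} R. Zhang and R. Ghanem, ``Multi-market oligopoly of equal capacity,'' arXiv:2012.06742, 2020.
\bibitem{Harks} T. Harks, ``Monotonicity, uniqueness and Frank--Wolfe dynamics in atomic splittable congestion games,'' arXiv:2607.17684, 2026.
\bibitem{Rosen} J. B. Rosen, ``Existence and uniqueness of equilibrium points for concave $n$-person games,'' \emph{Econometrica}, vol. 33, 1965.
\bibitem{HM} M. Hajiaghayi and M. Mahdavi, ``Sharp complexity thresholds for network Cournot competition,'' arXiv:2611.24931, 2026.
\bibitem{KM} C. D. Kolstad and L. Mathiesen, ``Necessary and sufficient conditions for uniqueness of a Cournot equilibrium,'' \emph{Rev. Econ. Stud.}, vol. 54, 1987.
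\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{T:price}}\label{A:price}
1. We begin with the two claims about association. Under the baseline rule, let $w(t_1)$ be the payoff of the worst-off fixed user and $w(t_0)$ that of the worst-off user overall, where unserved users get $0$. If $C_1>0$, then $\rho(t_1)$ is the WiFi rate. Conditions (A1) and (A2) follow because no user prefers WiFi or an accessible empty seat to the service it has. If a fixed user holds a macro-cell seat, then by priority every mobile user is at least as well off. So $t_0=t_1$, which is (A3).

In a general network, let $E_k(t)$ be the set of values of (licensed mass of class $k$) minus (occupied seats of type $k$) that (A1) and (A2) allow when $t_k=t$. This interval-valued map is nondecreasing and has a closed graph. It contains a nonpositive number at $t=0$ and is positive for large $t$. The same holds for $E_0+\sum_{k\ge1}E_k^+$. Hence there are $t_0$ and $f_k\in E_k(t_0)$ with $f_0+\sum_{k\ge1}f_k^+=0$. For $k\ge1$ with $f_k\ge0$, put $t_k=t_0$ and send mass $f_k$ to the macro-cells. For the other $k\ge1$, choose $t_k\ge t_0$ with $0\in E_k(t_k)$. This is an association equilibrium.

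2. Fix arbitrary prices. Let $L_k$ be the mass served by type $k$, and let $L_k^*=Q_k/r_k^*$, or $0$ if $Q_k=0$. We use three facts.

(F1) For $k\ge1$, $L_k^*\le K_k(r_k^*)$, with equality if $r_k^*>r_0^*$.

(F2) If $Q_0>0$, then $r_0^*>0$ and $\sum_kL_k^*=\sum_kK_k(r_k^*)$.

(F3) If $t_k\ge r_k^*>0$, then $L_k\le L_k^*$. The inequality is strict if type $k$ has empty seats.

\noindent The first two follow from \eqref{clear} and the definition of $r_k^*$. The third holds because each occupied seat uses a rate of at least $t_k$.

3. We show that a type-$k$ service with positive capacity and rate $r_k^*$ is full, whatever the other prices are. Suppose it is not. Then $t_k\ge r_k^*>0$, and $L_k<L_k^*$ by (F3).

If $k\ge1$ and class $k$ uses no macro-cell, then $L_k=K_k(t_k)\ge L_k^*$, a contradiction. Otherwise $Q_0>0$ and $t_0=t_k$. The set $J=\{j:r_j^*\le t_0\}$ then contains $0$ and $k$. Classes in $J$ use only types in $J$, so (A1) and (F1)--(F3) give
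\[
\sum_JK_j(t_j)\le\sum_JL_j<\sum_JL_j^*=\sum_JK_j(r_j^*).
\]
This is impossible, since $t_j\ge r_j^*$ on $J$.

4. Next we bound the loads. First,
\begin{equation}\label{load1}
L_k\le L_k^*\quad\text{if } r_k^*>r_0^*.
\end{equation}
For $t_k\ge r_k^*$ this is (F3). Otherwise $L_k\le K_k(t_k)\le K_k(r_k^*)=L_k^*$. Second,
\begin{equation}\label{load2}
\textstyle\sum_kL_k\le\sum_kL_k^*\quad\text{if } Q_0>0.
\end{equation}
If $t_0\ge r_0^*$, then (F3) covers every type that \eqref{load1} does not. If $t_0<r_0^*$, we claim that each class $k$ has licensed mass at most $K_k(r_k^*)$, so that (F2) applies. This is clear when $t_k\le r_k^*$. When $t_k>r_k^*$ we have $t_k>t_0$, so the class uses only its small-cells, and $L_k\le L_k^*\le K_k(r_k^*)$.

5. For $Q_k>0$ we have $g(r)\le\ell(r_k^*)+g'(r_k^*)r$, with equality only at $r=r_k^*$. Hence the revenue of type $k$ is at most
\[
\ell(r_k^*)L_k+g'(r_k^*)Q_k=Q_ku'(r_k^*)+\ell(r_k^*)(L_k-L_k^*).
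\]
As $g'>0$, equality requires all type-$k$ capacity to be sold at rate $r_k^*$. The last terms add up to
\[
\ell(r_0^*)\sum_k(L_k-L_k^*)+\sum_k\big(\ell(r_k^*)-\ell(r_0^*)\big)(L_k-L_k^*).
\]
This is nonpositive by \eqref{load1} and \eqref{load2}, where $\ell(r_0^*)=0$ if $Q_0=0$. So the joint revenue is at most $\sum_iS_i(x)$, with equality only at the clearing prices.

If the rivals of SP $i$ charge clearing prices, each rival $j$ earns $S_j(x)$ by step 3. Then SP $i$ earns at most $S_i(x)$, so the clearing prices form an equilibrium. In any mixed equilibrium, each SP $i$ earns at least $S_i(x)$ in expectation, again by step 3. The joint revenue is then maximal almost surely, so the clearing prices are charged almost surely. \hfill$\blacksquare$

\section{Proof of Lemma \ref{L:curv}}
We drop the index $k$. Differentiating $u(\rho)=w(r)$ gives $r\rho'/\rho=\ell(r)/g(\rho)$. Where $K>0$,
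\[
K'=\frac{C\rho'}{\rho^2}=\frac{-C\,ru''(r)}{\rho^2u'(\rho)} .
\]
Logarithmic differentiation yields $rK''=(1-\pi-\beta)K'$, which also holds if $C=0$. Therefore
\[
d'=(1+\tau)K,\qquad rd''=(3-\pi-\beta)\tau K .
\]
From $P(d(r))=u'(r)$ we get $P'=u''/d'$, which gives \eqref{elas}. Differentiating again,
\[
\eta=\frac{d}{rd'}\Big(\pi+\frac{rd''}{d'}\Big)=\frac{\pi+(3-\beta)\tau}{(1+\tau)^2}.
\]

Assume (C). If $C=0$, then $\eta=\pi\le2$ and $T(Q)=N_kg(Q/N_k)$ is strictly concave. If $C>0$, then $\tau>0$ and $\beta>0$. So $\eta<(2+3\tau)/(1+\tau)^2<2$ and $T''=(2-\eta)P'<0$. A positive, strictly concave function on $(0,\infty)$ has a positive derivative. Finally, $T=K(r)g(r)$, and as $Q\to0$ one factor vanishes while the other stays bounded. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T:exist}}
1. Consider the Cournot game. Let $s_{ik}=x_{ik}/Q_k$, or $0$ if $Q_k=0$. For $Q_k>0$ and $r=R_k(Q_k)$, the marginal revenue of SP $i$ in type $k$ is
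\begin{align}
M_{ik}&=(1-s_{ik})P_k(Q_k)+s_{ik}T_k'(Q_k)\notag\\
&=u'(r)\Big(1-\frac{s_{ik}\,a(r)}{1+\tau}\Big).\label{MR}
\end{align}
For $Q_k=0$ it is the limit $P_k(0)=T_k'(0+)\le\infty$. By Lemma \ref{L:curv}, $M_{ik}$ is positive. As a function of $(s_{ik},Q_k)$ it is nonincreasing in $s_{ik}$ and strictly decreasing in $Q_k$.

The term $x_{ik}P_k(Q_k)\le T_k(Q_k)$ is continuous. Its second derivative in $x_{ik}$ is $(2-\eta_ks_{ik})P_k'$, which is negative if a rival supplies type $k$. Otherwise the term equals $T_k(x_{ik})$. So $\hat S_i$ is strictly concave in $x_i$. A game with compact convex strategy sets and continuous payoffs that are concave in each player's own strategy has a Nash equilibrium \cite{Rosen}. By concavity, $x$ is one if and only if
\begin{equation}\label{FOC}
\sum_kM_{ik}(y_k-x_{ik})\le0\quad\text{for all $i$ and } y\in X_i .
\end{equation}

Call $x$ \emph{separated} if $R_k(Q_k)\ge R_0(Q_0)$ for all $k$. Equivalently, the sum in \eqref{clear} vanishes at $r_0^*$. In that case $r_k^*=R_k(Q_k)$ for all $k$, and $S_i(x)=\hat S_i(x)$.

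2. \emph{If $x$ is not separated and $x_{i0}>0$, a small conversion increases $S_i$.}

Choose $k\ge1$ with $d_k(r_0^*)>Q_k$, and let $J=\{j:r_j^*=r_0^*\}$, which contains $0$ and $k$. For $r$ at or slightly above $r_0^*$, equation \eqref{clear} reads $\sum_Jd_j(r)=\sum_JQ_j$, both before and after a small conversion to type $k$. The conversion raises the right side by $(\lambda-1)\epsilon$. So the common rate $r$ on $J$ rises, and the other rates do not change. The joint revenue on $J$ is $g(r)\sum_JK_j(r)$, which strictly increases. The rivals sell the same capacities at prices that are no higher. Hence SP $i$ gains.

3. \emph{If $Q_0>0$ and $R_k(Q_k)\le R_0(Q_0)$ for some $k\ge1$, then some SP $i$ increases $\hat S_i$ by a small conversion.}

Since $\sum_is_{i0}=1\ge\sum_is_{ik}$, some $i$ has $s_{i0}>0$ and $s_{i0}\ge s_{ik}$. With $r=R_k(Q_k)$, \eqref{MR} gives
\[
M_{ik}\ge(1-s_{i0})u'(r)+s_{i0}g'(r)\ge M_{i0}>0,
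\]
because $u'$ and $g'$ decrease. Thus $\lambda M_{ik}>M_{i0}$.

4. Let $x$ be an equilibrium for $\hat S$. It is separated, by step 3 if $Q_0>0$ and trivially if $Q_0=0$. The payoff $S_i$ is continuous, because the clearing rates are continuous and $x_{ik}u'(r_k^*)\le g(r_k^*)\sum_jN_j$ vanishes as $r_k^*\to0$. So $S_i(\cdot,x_{-i})$ has a maximizer $y$.

By step 2, either $(y,x_{-i})$ is separated or $y_0=0$. Since $r_k^*\ge R_k(Q_k)$ for $k\ge1$ at every profile, in both cases
\[
S_i(y,x_{-i})\le\hat S_i(y,x_{-i})\le\hat S_i(x)=S_i(x).
\]
Hence $x$ is an equilibrium for $S$, and by Theorem \ref{T:price} it extends to a unique SPE.

5. Conversely, let $x$ be an equilibrium for $S$. By step 2 it is separated. Conversions keep it separated. So if $Q_0>0$, step 3 gives
\begin{equation}\label{strict}
R_k(Q_k)>R_0(Q_0)\quad\text{for all }k\ge1 .
\end{equation}
Then $S=\hat S$ near $x$, and \eqref{FOC} follows.

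If $Q_0=0$, consider a small step by one SP in a feasible direction. A type with $R_k(Q_k)>0$ at $x$ has the same price under $S$ and $\hat S$. Any other type has $Q_k=0$ at $x$, and under both payoffs its price tends to $u'(0)$ as the step shrinks. The directional derivatives of $S_i$ and $\hat S_i$ therefore agree, and \eqref{FOC} follows again.

6. If $Q_0=0$, there are no macro-cell users. If $Q_0>0$, then \eqref{strict} is the claimed comparison of rates. Suppose class $k\ge1$ used a macro-cell. Then $t_k=t_0\le r_0^*<r_k^*$, so its licensed mass would be at most $K_k(r_k^*)=L_k^*$. But its small-cells are full and already hold that mass. So service is separate. \hfill$\blacksquare$

\section{Proof of Theorem \ref{T:base}}
Steps 1--4 assume (C) and use the Cournot game. Each SP uses all its bandwidth because $M_{ik}>0$. So we write $x_i=(B_i-b_i,\lambda b_i)$, $Z=\sum_ib_i$ and $B=\sum_iB_i$. For $N=1$, uniqueness follows from strict concavity, so let $N\ge2$ in steps 1 and 2.

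1. Suppose that in an equilibrium $x$ all SPs use only type $k$. Let $j$ be the other type, and put $(\mu_0,\mu_1)=(1,\lambda)$. Suppose $x'$ is a different equilibrium. Let $i$ be an SP that gives type $k$ the smallest fraction of its bandwidth in $x'$. Then $x'_{ij}>0$, $s'_{ik}\le s_{ik}$ and $Q_k'<Q_k$. Hence
\[
\mu_kM'_{ik}>\mu_kM_{ik}\ge\mu_jP_j(0)\ge\mu_jM'_{ij},
\]
contrary to \eqref{FOC} at $x'$. So an equilibrium with $Z\in\{0,B\}$ is the only one.

2. For $0<Z<B$ we use a one-dimensional form of the index argument for Cournot games \cite{KM}. Let $F(Z)=P_0(B-Z)$ and $G(Z)=\lambda P_1(\lambda Z)$, so that $F'>0>G'$. The derivative of $\hat S_i$ in $b_i$ is $G-F+(B_i-b_i)F'+b_iG'$. So \eqref{FOC} says that
\[
b_i=\min\{B_i,\psi_i(Z)^+\},\qquad \psi_i=\frac{G-F+B_iF'}{F'-G'} .
\]
These equilibria correspond one-to-one to the zeros in $(0,B)$ of $\Phi(Z)=\sum_i\min\{B_i,\psi_i(Z)^+\}-Z$.

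At a zero, each one-sided derivative of $\Phi$ equals $-1+\sum_{i\in I}\psi_i'$ for some set $I$ of SPs with $\psi_i=b_i$. Put $\theta=F'/(F'-G')\in(0,1)$. For $i\in I$,
\begin{align*}
\psi_i'&=-1+\frac{(B_i-b_i)F''+b_iG''}{F'-G'}\\
&=-1+\theta\eta_0s_{i0}+(1-\theta)\eta_1s_{i1}\le-1+2\omega_i,
\end{align*}
where $\omega_i=\theta s_{i0}+(1-\theta)s_{i1}$. Over all SPs, the $\omega_i$ are positive and sum to one. So the derivative is at most $-1-|I|+2\sum_I\omega_i$. This is negative for every $I$; for $|I|=1$ we use $\omega_i<1$. A continuous function that crosses zero strictly downward at each of its zeros has at most one zero. This proves sufficiency in part 1).

3. Let $a$ be nonincreasing. Then $u'(r)\ge u'(1)r^{-a(1)}$ for $r\le1$, so $u'(0)=\infty$ and \eqref{FOC} forces $Q_0>0$. Suppose $x_{j0}=0$ for some $j$. Then $\lambda P_1>\lambda M_{j1}\ge M_{j0}=P_0$. Take $i$ with $s_{i0}>0$ and $s_{i0}\ge s_{i1}$. Since $r_1^*>r_0^*$, \eqref{MR} gives
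\[
\lambda M_{i1}\ge\lambda P_1\big(1-s_{i0}a(r_0^*)\big)>M_{i0},
\]
contrary to $x_{i0}>0$.

4. Suppose instead that $a(r_0)<a(r_1)$ for some $r_0<r_1$. Take $N=2$, $N_0=N_1=1$, $C_1=\epsilon$, and
\[
x_1=\big(r_0,(1-\epsilon)d_1(r_1)\big),\qquad x_2=\big(0,\epsilon d_1(r_1)\big).
\]
Set $\lambda=M_{10}/M_{11}$ and $B_i=x_{i0}+x_{i1}/\lambda$. As $\epsilon\to0$,
\[
\lambda\to\frac{g'(r_0)}{g'(r_1)}>1,\qquad
\frac{\lambda M_{21}}{M_{20}}\to\frac{1-a(r_0)}{1-a(r_1)}>1 .
\]
For small $\epsilon$ this is a baseline network in which $x$ satisfies \eqref{FOC} and SP 2 has no macro-cells. Part 2) follows.

5. We turn to necessity in part 1). For $0<c<u'(0)$, the function $g(r)-cr$ has a positive maximum, attained in $(0,(u')^{-1}(c))$. Suppose that $g$ has no global maximizer and that the maximizer $r(c)$ of $g(r)-cr$ is unique for each such $c$. Then $r(c)$ is continuous and tends to $0$ as $c\to u'(0)$. It tends to $\infty$ as $c\to0$, because a finite limit point would maximize $g$. So $g$ has a strict supporting line at every $r>0$, and (C) holds.

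If (C) fails, one of two cases therefore occurs. In both we take $N=1$ and $C_1=0$.

(a) $g$ has a global maximizer $\bar r$. Take $B_1>\bar r(N_0+N_1)$. Any capacities with $x_{1k}\ge N_k\bar r$, offered at rate $\bar r$, earn the largest possible revenue $(N_0+N_1)g(\bar r)$.

(b) A line $b+cr\ge g(r)$ with $b,c>0$ touches $g$ at $0<r_1<r_2$. Take $N_0=1/r_2$, $N_1=1/r_1$ and $B_1=2$. In the sub-game $x_1=(1,1)$, revenue is at most $b(N_0+N_1)+2c$. The macro- and small-cell rates $(r_2,r_1)$ fill all seats and attain this bound. So do the rates $(r_1,r_2)$, with fixed users taking the spare macro-cell seats.

In each case the SP has several optimal actions at one decision node. So if an SPE exists, it is not unique.

6. For part 3), continuity gives $0<r_1<r_2$ with $g(r_1)+g(r_2)>2g(\bar r)$, where $\bar r=(r_1+r_2)/2$. Take $N_1=2$, $N_0=C_1=\epsilon$, $\lambda=1+\epsilon$, $B_1=2\bar r$, and $B_j=\epsilon$ for $j>1$.

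SP 1 can choose $x_1=(r_1,r_2)$ and offer the rates $(r_1,r_2)$, which gives it a unit mass of seats of each type. If some are empty, then $t_1\ge r_1$. In that case at least $K_1(r_1)=2-O(\epsilon)$ fixed users hold seats of rate at least $r_1$, and the rivals have only $O(\epsilon)$ such seats. So SP 1 secures $g(r_1)+g(r_2)-O(\epsilon)$ whatever the rivals do.

Under separate service, its macro-cells earn at most $\epsilon u(B_1/\epsilon)$, which tends to $0$. Its small-cells, at rate $r$, earn at most
\[
\min\{2g(r),\,2\lambda\bar ru'(r)\}\le2g(\lambda\bar r),
\]
since $g$ is nondecreasing and $u'$ is decreasing. For small $\epsilon$ the total is less than the secured amount. \hfill$\blacksquare$

\section{Proof of Proposition \ref{P:two}}
Start from $g(r)=r/(1+r)$. Take $C_1=0$, $N_0=4$, $N_1=1/4$, $x_1=(0.1,0.25)$ and $x_2=(0.9,0.75)$. The rates are $1/4$ and $4$. By \eqref{MR}, $M_{i0}=\lambda_iM_{i1}$ for $\lambda_1=4.9$ and $\lambda_2=8.2$. So $x$ is an equilibrium when $B_i=x_{i0}+x_{i1}/\lambda_i$.

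Now modify $g'$ in small neighborhoods of the two rates. Keep it smooth and strictly decreasing, keep its value at each rate and its integral on each side, and make it so steep that $\pi=-L$ at both rates. Then $u(r)=\int_0^rg(t)t^{-1}dt$ is an admissible utility satisfying (C), and $x$ remains an equilibrium.

In the variables $b_i=x_{i1}/\lambda_i$, the matrix $A_{ij}=-\partial^2\hat S_i/\partial b_i\partial b_j$ at $x$ has the positive entries
\[
0.16\big[(1+\delta_{ij})(1+\lambda_i\lambda_j)+L(x_{i0}+\lambda_i\lambda_jx_{i1})\big].
\]
The coefficient of $L^2$ in $\det A$ has the sign of
\[
(\lambda_2-\lambda_1)(x_{10}\lambda_2x_{21}-x_{20}\lambda_1x_{11})=3.3\,(0.615-1.1025).
\]
So $A_{12}A_{21}/(A_{11}A_{22})>1$ for large $L$. This ratio is the slope, at the interior fixed point $b_1$, of the composition of the two best responses. That composition maps $[0,B_1]$ continuously into itself, so it has another fixed point on each side. Theorem \ref{T:exist} gives three SPEs. \hfill$\blacksquare$

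\section{Proof of Theorem \ref{T:gen}}
The networks that showed (C) to be necessary in Theorem \ref{T:base} have $C_1=0$. So we may assume (C) in both statements and use the Cournot game. By \eqref{eta}, $\eta\ge-2$ is equivalent to
\[
2\tau^2+(7-\beta)\tau+2+\pi\ge0 .
\]
This holds for all $r>0$ and $\tau\ge0$ exactly when (U) holds. It holds for all $r>0$ and $\tau=0$ exactly when $\pi\ge-2$. Both statements thus follow from the next two steps.

1. \emph{If $\eta_k\ge-2$ everywhere for all $k$, the equilibrium is unique.} This is the monotonicity argument of \cite{Rosen,Harks,HM}.

Let $x$ and $x+v$ be distinct equilibria, and put $\phi_k(\theta)=\sum_iv_{ik}M_{ik}(x+\theta v)$. An infinite term in \eqref{FOC} could only be $+\infty$, so all $\phi_k(0)$ and $\phi_k(1)$ are finite, and
\begin{equation}\label{VI}
\textstyle\sum_k\phi_k(0)\le0\le\sum_k\phi_k(1).
\end{equation}
Fix $k$ with $z=(v_{ik})_i\ne0$. Then $\phi_k$ is continuous on $[0,1]$. The set of SPs that supply type $k$ is nonempty and constant for $0<\theta<1$. If it has one member, $\phi_k$ strictly decreases because $T_k$ is strictly concave. Otherwise the share vector $s$ has $\|s\|_2<1$. With $V=\sum_iz_i$ and $|\eta_k|\le2$,
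\begin{align*}
\phi_k'/P_k'&=V^2+\|z\|_2^2-\eta_kV(s\cdot z)\\
&\ge\|z\|_2^2-(s\cdot z)^2>0 .
\end{align*}
So $\phi_k$ again strictly decreases. This contradicts \eqref{VI}.

2. \emph{If \eqref{eta} takes a value $\eta<-2$ at some $(r,\tau)$, then some network has three equilibria. It has no unlicensed spectrum if $\tau=0$.}

Choose the unlicensed capacity of a hot spot so that $C\rho'(r)/\rho(r)^2=\tau/r^2$, and its population so that $K(r)=1/r$. Its inverse demand $P$ then satisfies $P''(1)=-\eta P'(1)$. Take $N=n+1$ SPs and $2N$ copies of this hot spot, indexed by $(j,\sigma)$ with $1\le j\le N$ and $\sigma=\pm1$. Put
\[
(y_{ij},v_{ij})=\begin{cases}(1-1/n,\,-1),& i=j,\\ (1/n^2,\,2/n),& i\ne j.\end{cases}
\]
All row and column sums of both arrays equal one. Let $z_i(\theta)$ have capacity $y_{ij}+\sigma\theta v_{ij}$ at $(j,\sigma)$ and no macro-cell capacity.

When all SPs use the same $\theta$, hot spot $(j,\sigma)$ has total capacity $1+\sigma\theta$. Each SP's marginal gain from raising its own $\theta$ is then
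\[
\phi(\theta)=\sum_{j,\sigma}\sigma v_{ij}\big[P(1+\sigma\theta)+(y_{ij}+\sigma\theta v_{ij})P'(1+\sigma\theta)\big].
\]
This function is odd and does not depend on $i$. Moreover,
\[
\phi'(0)=2P'(1)\Big[2+\frac4n+\eta\Big(1-\frac1n-\frac2{n^2}\Big)\Big],
\]
which is positive for large $n$. Fix such an $n$, and a small $\delta>0$ with $\phi(\delta)>0$ and all $y_{ij}\pm\delta v_{ij}>0$.

Choose $\lambda>1$ with $\lambda P(1-\delta)<u'(0)$. Then choose $N_0$ so large that $g'(N/N_0)>\lambda P(1-\delta)$. Give SP $i$ two bands:
\begin{align*}
X_i={}&\operatorname{conv}\{0,z_i(-\delta),z_i(\delta)\}\\
&+\Big\{y\ge0:\ y_0+\textstyle\sum_{k\ge1}y_k/\lambda\le1\Big\}.
\end{align*}
This set satisfies \eqref{conv}.

For $\theta\in\{-\delta,0,\delta\}$ consider the profile $x_i=z_i(\theta)+\mathbf e_0$. The linear form $y\mapsto\sum_kM_{ik}y_k$ has positive coefficients and slope $\phi(\theta)$ along $z_i(\cdot)$. So $z_i(\theta)$ maximizes it over the first summand of $X_i$. Also $M_{i0}\ge g'(N/N_0)>\lambda M_{ik}$ for $k\ge1$, so $\mathbf e_0$ maximizes it over the second. All three profiles therefore satisfy \eqref{FOC}. \hfill$\blacksquare$

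\section{Proof of Corollary \ref{C:sharp}}
Assume (C) and $\pi\ge-m$ with $m\ge0$. We have $\ell'=(2-\pi)w'\le(2+m)w'$, and $w(r)-w(\rho)=u(\rho)-w(\rho)=g(\rho)$. Integrating from $\rho=\rho(r)$ to $r$ gives
\[
\ell(r)\le\ell(\rho)+(2+m)g(\rho)=\big(2+m+a(\rho)\big)g(\rho).
\]
By \eqref{beta},
\[
\beta(r)\le\big(2-a(\rho)\big)\big(2+m+a(\rho)\big)\le4+2m .
\]
Since
\[
4+2m^*=5+2\sqrt2=7+\sqrt{8(2-m^*)},
\]
the bound $\pi\ge-m^*$ implies (U).

For the utility in the statement,
\[
\pi(r)=-m+\frac{(m+2)r^{m+1}}{1+r^{m+1}}\in(-m,2).
\]
So $g''=(2-\pi)u''<0$ and $\pi>-2$, and Theorem \ref{T:gen} gives uniqueness without unlicensed spectrum. As $r\to0$ we have $\ell(r)\sim r^{m+2}$, $a(\rho)\to0$, and
\[
g(\rho)\sim u(\rho)=w(r)\sim r^{m+2}/(m+2).
\]
Hence $\pi\to-m$ and $\beta\to4+2m$. For $m>m^*$ this limit exceeds $7+\sqrt{8(2-m)}$, so (U) fails at small $r$. Step 2 in the proof of Theorem \ref{T:gen} then gives a network with at least three SPEs, and that network must have unlicensed spectrum. \hfill$\blacksquare$

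\end{document}
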